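# Saddle Connections and the Failure of Jump Counting in Truncated Heavy-Tailed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, and outside a countable set of truncation thresholds, the exit time of truncated heavy-tailed gradient dynamics is governed by an integer: the number of jumps needed to escape. We determine how far this principle extends to Morse potentials in higher dimensions, for isotropic additive noise with a power-law density. The exit time is always asymptotically exponential. Its exponent lies between the number of jumps needed to leave the attraction field and the number needed to enter another one. We construct planar potentials for which the exponent takes any prescribed real value above the first count and up to the second, on an open interval of thresholds. As a consequence, stochastic gradient descent (SGD) can eliminate a minimum that is the wider one by both counts. For Morse–Smale potentials, the second count is correct outside a discrete set of thresholds. Non-integer exponents also arise, for an open set of data, in a two-parameter diagonal linear network.

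## 1 Introduction

Heavy-tailed perturbations lead to exit times that are polynomial in the noise scale (Imkeller and Pavlyukevich [2006], Imkeller et al. [2010]). Truncating the steps at a threshold $b$ adds a discrete structure. Consider a one-dimensional well whose minimum is at distance $r$ from its boundary, with step size $\eta$ and tail index $\alpha>1$. Wang et al. [2022] and Wang and Rhee [2023a] showed that the exit time is roughly $\eta^{-1-J(\alpha-1)}$, where $J=\lceil r/b\rceil$. The latter paper excludes only countably many $b$, needs no condition on second derivatives, and points to multi-dimensional analogues. Under further structural conditions, it also finds that truncated SGD concentrates on the widest minima.

The multi-dimensional theory was developed in Wang and Rhee [2023b, 2025, 2026]. There $J$ is the fewest jumps with which the flow can leave the domain, and the limit laws require nondegeneracy hypotheses such as a positive limiting exit rate. In one dimension, such hypotheses can be met by perturbing $b$. It is natural to ask whether the same holds in higher dimensions, at least when all critical points are nondegenerate.

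In this article we show that it does not, and we identify what remains true. For Morse potentials and isotropic additive noise with a power-law density, we

1. prove an exponential exit law at every threshold, and bound its exponent between two jump counts;
2. construct planar examples showing that these bounds cannot be improved, even after discarding a countable set of thresholds, and that the selection of wide minima can be reversed;
3. show that jump counting is restored, outside a discrete set of thresholds, when stable and unstable manifolds meet transversally;
4. compute a non-integer exponent for a quartic least-squares loss.

Exit times are located up to factors $\eta^{o(1)}$; we do not identify prefactors.

The examples use saddle connections. A trajectory that lingers near a saddle is pressed against the outgoing connection, where small noise can push it across. For Brownian noise this mechanism is due to Bakhtin [2011] and Bakhtin et al. [2022]. Here it competes with large jumps, and one well-aimed jump can replace arbitrarily many. We do not use the theorems of those papers. We also adapt the coupling of Jin et al. [2017] for escaping saddles, and the argument of Cassandro et al. [1984] for the exponential law.

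Section 2 states the results, the general framework, and the implications for machine learning. The proofs are collected in Appendices A–C.

## 2 First Exit Analysis

Let $\varphi_b$ be the projection of $\mathbb R^d$ onto the closed ball $\bar B(0,b)$, and let $Z_1,Z_2,\dots$ be iid copies of $Z$. We study
$$X_j=X_{j-1}+\varphi_b\big(-\eta\nabla U(X_{j-1})+\eta Z_j\big),\tag{1}$$
and write $\mathbf P_z$ when $X_0=z$. All limits are as $\eta\downarrow0$.

**Assumption 1.** *$Z$ has a rotation-invariant density that is asymptotic to $c|z|^{-d-\alpha}$ as $|z|\to\infty$, for some $c>0$ and $\alpha>1$.*

**Assumption 2.** *$U$ is $C^\infty$, its critical points are nondegenerate, and it has at least two local minima. Moreover, $\langle z,\nabla U(z)\rangle>0$ for all large $|z|$.*

Let $\Phi_t$ be the flow of $-\nabla U$, and let $W^s(s)$ and $W^u(s)$ be the stable and unstable manifolds of a critical point $s$. The potential is *Morse–Smale* if all these manifolds meet transversally. For a local minimum $m$, let $I(m)=W^s(m)$, and let $I'(m)$ be the union of the other attraction fields. The points reachable with at most $k$ jumps form the sets
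$$\mathcal G^b_0=\{m\},\qquad \mathcal G^b_k=\bigcup_{t\ge0}\Phi_t\big(\mathcal G^b_{k-1}+\bar B(0,b)\big).$$
There are two natural widths:
$$\mathcal J_b^-(m)=\min\{k:\mathcal G_k^b\not\subset I(m)\},\qquad \mathcal J_b^+(m)=\min\{k:\mathcal G^b_k\cap I'(m)\ne\emptyset\}.$$
In one dimension both equal $\lceil r/b\rceil$, unless $r/b$ is an integer.

Let $\tau_m=\min\{j:X_j\in I'(m)\}$. We say that $m$ has *exit exponent* $\kappa$ if, from every starting point in $I(m)$,
$$\frac{\log\tau_m}{\log(1/\eta)}\to1+\kappa(\alpha-1)\quad\text{in probability.}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $m$ be a local minimum, and let $b>0$. There are numbers $\kappa_\eta$ such that, from every starting point in $I(m)$,*
$$\eta^{1+\kappa_\eta(\alpha-1)}\,\tau_m\Rightarrow\mathrm{Exp}(1),\qquad \mathcal J_b^-(m)\le\liminf\kappa_\eta\le\limsup\kappa_\eta\le\mathcal J_b^+(m).$$
*If $U$ is Morse–Smale, then $\kappa_\eta\to\mathcal J^+_b(m)$ for all $b$ outside a set with no accumulation point in $(0,\infty)$.*

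Our main result shows that these bounds are optimal.

**Theorem 2.** *Let $d=2$ and let Assumption 1 hold. Let $L,N,K$ be positive integers, and let $\kappa$ be any real number with $L<\kappa\le N$. There is a potential satisfying Assumption 2, with Lipschitz gradient and exactly two local minima $m,m'$, such that for all $b$ in a nonempty open interval:*

1. *$\mathcal J_b^-(m)=L$ and $\mathcal J_b^+(m)=N$, while $m$ has exit exponent $\kappa$;*
2. *$\mathcal J_b^-(m')=1$ and $\mathcal J_b^+(m')=K$, and $m'$ has exit exponent $K$.*

We add three remarks. First, replacing $U$ by $s^2U(\cdot/s)$ moves the interval to any prescribed threshold.

Second, when $\nabla U$ is Lipschitz, $\tau_m$ equals the first exit time from $I(m)$ with probability tending to one. Indeed, the complement of the attraction fields is Lebesgue-null. An untruncated first step has a density, and for small $\eta$ each later step is a bi-Lipschitz map of the state.

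Third, Theorem 2 does not contradict the theorems cited above, since $L$ jumps reach only a null subset of $I(m)^c$. It shows that their nondegeneracy hypotheses can fail on a whole interval of thresholds, and that the integer-valued conclusion can fail with them.

### 2.1 General Framework

Constants $c,C>0$ do not depend on $\eta$ and may change from line to line. An event is *negligible* if its probability is $O(\eta^\rho)$ for every $\rho$. Put
$$\ell=\log(1/\eta),\qquad n=\lceil\ell^3/\eta\rceil,\qquad \bar n=\lceil\ell^4/\eta\rceil,\qquad\beta=1-\frac1{\alpha\wedge2}.$$
The typical noise scale is $\epsilon=\eta^\beta$ if $\alpha\ne2$, and $\epsilon=\sqrt{\eta\ell}$ if $\alpha=2$.

We divide the steps into *blocks* of length $n$; one *unit of time* is $1/\eta$ steps. Step $j$ is *large* if $\eta|Z_j|>\ell^{-7}$, which has probability $\eta^{\alpha-o(1)}$. A stretch of steps is *quiet* if none of them is large. Let
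$$\xi_j=\eta Z_j\mathbf 1\{j\text{ is not large}\},\qquad W=\eta+\max_{0\le i<j\le\bar n}|\xi_{i+1}+\dots+\xi_j|.$$

Two elementary estimates are used throughout. Suppose that $W\le\ell^{-5}$, and that steps $i$ and $i+j$ belong to one quiet stretch in a fixed compact set. Gronwall's inequality gives
$$|X_{i+j}-\Phi_{j\eta}(X_i)|\le C_TW\qquad(|j|\eta\le T).\tag2$$
Here $j$ may be negative, and $W$ may be computed over that stretch alone.

Next, let $y_j=\gamma_jy_{j-1}+\zeta_j$, where all sums of consecutive $\zeta_j$ are at most $W'$ in absolute value. With $\Pi_j=\gamma_1\cdots\gamma_j$, summation by parts gives
$$|y_j-\Pi_jy_0|\le W'\ \text{ if all }\gamma_i\in(0,1],\qquad |y_0-y_j/\Pi_j|\le W'\ \text{ if all }\gamma_i\ge1.\tag3$$

By (2), quiet stretches that start in a compact set remain bounded. Also by (2), if $r$ is small, a quiet stretch that starts within $r$ of a local minimum stays within $2r$ of it, and is within $r$ of it after the first unit of time.

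**Lemma 1.** *(a) Conditionally on the set of large steps, and uniformly in this set, $\{W>\ell^{-5}\}$ is negligible and*
$$\mathbf E(W\wedge1)^\sigma\le\eta^{\min(\sigma\beta,\,\alpha-1)-o(1)}\qquad\text{for each }\sigma>0.$$

*(b) For fixed $T$, $\mathbf E\max_{j\le T/\eta}|\eta\sum_{i\le j}Z_i|=O(\epsilon)$. Let $e\neq0$, $\gamma=1-c\eta+O(\eta^2)$ and $S_j=\eta\sum_{i\le j}\gamma^i\langle e,Z_i\rangle$. Then $\sup_j\mathbf E|S_j|=O(\epsilon)$, and for every $C$,*
$$\liminf_{\eta\downarrow0}\ \inf_{j\ge1/\eta}\mathbf P(S_j>C\epsilon)>0.$$

Call a set *saturated* if it is compact, is forward invariant, and contains the unstable manifolds of its critical points.

**Lemma 2.** *(a) Let $A$ be saturated and $r>0$. There is $r'>0$ such that, for small $\eta$ and $W\le\ell^{-5}$, every quiet stretch in $[0,\bar n]$ that starts within $r'$ of $A$ stays within $r$ of $A$.*

*(b) Let $r>0$. Uniformly over starting points in a compact set, it is negligible that a block is quiet and ends at distance at least $r$ from all local minima.*

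**Lemma 3.** *(a) Let $A_0=\{m\},A_1,\dots,A_k$ be saturated, with $A_{i-1}+\bar B(0,b)\subset A_i$, and let $r'>0$. Take $r$ small enough, and then $\eta$ small. If $X_0\in B(m,r)$ and $W\le\ell^{-5}$, then $X$ stays within $r'$ of $A_k$ before the $(k+1)$th large step, up to time $\bar n$. If $A_k$ contains no other local minimum, then*
$$\sup_{z\in B(m,r)}\mathbf P_z(\tau_m\le\bar n)\le\eta^{(k+1)(\alpha-1)-o(1)}.$$

*(b) If $\mathcal G^b_k$ meets an open set $G$, then for small $r$ the probability of entering $G$ within one block is at least $c\eta^{k(\alpha-1)}$, uniformly over $X_0\in B(m,r)$.*

Fix a small $r$. A *rest time* is a multiple of $n$ at which $X$ is within $r$ of a local minimum.

**Lemma 4.** *(a) For every $z$ and $\rho$ there is $k$ such that, with $\mathbf P_z$-probability $1-O(\eta^\rho)$, the following holds up to time $\eta^{-\rho}$. Every $k$ consecutive blocks contain a quiet one, and every quiet block ends at a rest time. A quiet block that starts at a rest time stays within $2r$ of that minimum.*

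*(b) Let $G$ be a Borel set that contains or avoids the $2r$-ball around each local minimum. Let $M$ be the set of minima outside $G$, and let $\tau$ be the entrance time of $G$. Suppose that $e_1,e_2>0$ and, uniformly over $z$ within $r$ of $M$,*
$$\mathbf P_z(\tau\le\bar n)\le\eta^{e_1-o(1)},\qquad\mathbf P_z(\tau\le n)\ge\eta^{e_2+o(1)}.$$
*Then $\mathbf P_z(\eta^{-1-e_1+\delta}\le\tau\le\eta^{-1-e_2-\delta})\to1$ for these $z$ and every $\delta>0$.*

### 2.2 Implications in Deep Learning

Theorem 2 limits the principle that truncated heavy-tailed SGD selects the widest minima.

**Corollary 3.** *In Theorem 2, suppose that $K>\kappa$. For every starting point, every $r>0$ and every $\rho>1+\kappa(\alpha-1)$,*
$$\eta^{\rho}\sum_{j\le\eta^{-\rho}}\mathbf 1\{|X_j-m'|<r\}\to1\quad\text{in probability.}$$

For example, take $L=2$, $\kappa=5/2$, $K=3$ and $N$ as large as we like. Then $m$ is wider than $m'$ by both counts, and yet $m$ is eliminated.

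By Theorem 1, such examples require non-transversal connections. The symmetries of neural networks can force these connections, as in diagonal linear networks (see Pesme and Flammarion [2023] for their saddle-to-saddle dynamics). Let $\mathsf A$ be a matrix with two linearly independent columns, let $\mathsf c$ be a vector, and consider
$$U(x,y)=\tfrac14\big|\mathsf A(x^2,y^2)^\top-\mathsf c\big|^2.$$

**Theorem 4.** *Let $d=2$ and let Assumption 1 hold. Suppose that $\mathsf A^\top\mathsf c=(\nu,-\mu)^\top$ with $\mu>0$, and that the least-squares solution is $(x_*^2,y_*^2)$ with $0<x_*<y_*$. Let $b\in(x_*,y_*)$ and $X_0=(x_*,y_*)$, and let $\tau$ be the entrance time of $\{y<0\}$. The fewest jumps with which the flow can reach $\{y<0\}$ is two, whereas*
$$\frac{\log\tau}{\log(1/\eta)}\to1+\kappa(\alpha-1)\ \text{ in probability},\qquad\kappa=1+\min\Big\{1,\ \frac{\nu}{\mu\max(\alpha,2\alpha-2)}\Big\}.$$

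The hypotheses are open in $(\mathsf A,\mathsf c,b)$, and every ratio $\nu/\mu>1$ occurs. Hence, for each $\alpha>1$, the exponent is a non-integer on an open set of data. It depends on the Hessian at the saddle point $0$.

## A Proofs for the General Framework and Theorem 1

**Proof of Lemma 1.** (a) Given the set of large steps, the $\xi_j$ are independent, symmetric and bounded by $\ell^{-7}$. Their total variance is at most $\eta^c$. Bernstein's maximal inequality gives $\mathbf P(W>\ell^{-5})\le Ce^{-c\ell^2}$.

For $1<p<\alpha\wedge2$, the Doob and von Bahr–Esseen inequalities give $\mathbf EW^p\le\eta^{p-1-o(1)}$. Let $p\uparrow\alpha\wedge2$. Jensen's inequality then proves the claim for $\sigma<\alpha\wedge2$, and $(W\wedge1)^\sigma\le W^p$ proves it for $\sigma\ge\alpha$ when $\alpha\le2$. If $\alpha>2$ and $\sigma\ge2$, Rosenthal's inequality gives
$$\mathbf EW^\sigma\le\eta^{\sigma/2-o(1)}+\eta^{\sigma\wedge\alpha-1-o(1)},$$
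which suffices.

(b) Assumption 1 gives
$$\eta\,\mathbf E[|Z|^2;\eta|Z|\le\epsilon]=O(\epsilon^2),\qquad \mathbf E[|Z|;\eta|Z|>\epsilon]=O(\epsilon).$$
Estimating the corresponding parts of each sum in $L^2$ and $L^1$ proves the upper bounds. Summation by parts gives $|\eta\sum_{i\le1/\eta}\langle e,Z_i\rangle|\le C\max_{i\le1/\eta}|S_i|$. The sum on the left, divided by $\epsilon$, converges to a nondegenerate stable or normal law. Lévy's maximal inequality and symmetry give the lower bound. ∎

**Proof of Lemma 2.** By (2), $U$ increases by at most $C\ell^4W=o(1)$ along a quiet stretch.

(a) Suppose the claim fails. Then, along a sequence $\eta\to0$, there are stretches whose starting points approach $A$ and which have a limit point $z\notin A$. Here a limit point is a subsequential limit of positions at suitable times.

If $z$ is critical, the stretches earlier cross a small sphere around $z$. This gives a noncritical limit point $z'\notin A$ with $U(z')\ge U(z)$.

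If $z$ is noncritical, the elapsed times tend to infinity, because $A$ is forward invariant. By (2), the whole backward orbit of $z$ consists of limit points. It converges to a critical limit point $s$ with $U(s)>U(z)$, and $s\notin A$ by saturation.

Alternating these two steps produces infinitely many critical values, a contradiction.

(b) Take $r$ small and condition on the block being quiet, so that its noise is iid and symmetric. Let $s$ be a critical point that is not a local minimum, and put $\mathcal Q(\Delta)=-\langle\Delta,\nabla^2U(s)\Delta\rangle$. Suppose that two trajectories in $B(s,r)$ have difference $\Delta$ and receive the same noise. By nondegeneracy, one step increases $\mathcal Q(\Delta)$ by at least $c\eta|\Delta|^2\ge c'\eta\,\mathcal Q(\Delta)$.

Couple two trajectories from the same point by reversing the sign of $Z_1$. With probability at least $c$ we have $\mathcal Q(Z_1)\ge1$, and then one of them leaves $B(s,r)$ within $C\ell/\eta$ steps. They have the same law, so each leaves with probability at least $c/2$. By iteration, it is negligible that $X$ spends $c''n$ consecutive steps in $B(s,r)$, for any fixed $c''>0$.

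When $W\le\ell^{-5}$, a unit of time lowers $U$ by a fixed amount unless it is spent entirely within $r$ of the critical points. There are therefore boundedly many such units, and $X$ spends $c''n$ consecutive steps in a single ball. Outside a negligible event this ball surrounds a local minimum, and the block ends in it. ∎

**Proof of Lemma 3.** (a) Apply Lemma 2(a) to $A_k,\dots,A_0$ in turn, using that every step has length at most $b$. Suppose that $A_k$ contains no other local minimum. Lemma 2(a), applied with zero noise, shows that some neighborhood of $A_k$ avoids $I'(m)$. Thus $\tau_m\le\bar n$ requires $W>\ell^{-5}$ or at least $k+1$ large steps.

(b) Since $G$ is open, a path that reaches it can be perturbed so that its $k$ jumps have distinct times and lengths in $(0,b)$. It still reaches $G$ when the starting point, the times and the jumps vary in small open sets. With probability at least $c\eta^{k(\alpha-1)}$, exactly such large steps occur and $W\le\ell^{-5}$. Now apply (2). ∎

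**Proof of Lemma 4.** (a) Choose $k$ with $k(\alpha-1)>2\rho$. With probability $1-O(\eta^\rho)$, any $k$ consecutive blocks contain fewer than $k$ large steps. Discard also the negligible events of Lemmas 1(a) and 2(b), for every block. By induction over successive quiet blocks, $X$ remains in a fixed ball and the assertions hold.

(b) On the event in (a), rest times are at most $kn\le\bar n$ apart, and every rest time before $\tau$ is at $M$. For polynomially bounded $t$, a union bound and the Markov property give
$$\mathbf P_z(\tau\le t)\le(t/n+1)\eta^{e_1-o(1)}+o(1),\qquad \mathbf P_z(\tau>t)\le\big(1-\eta^{e_2+o(1)}\big)^{t/(kn)-2}+o(1).\qquad∎$$

**Proof of Theorem 1.** From any point of $I(m)$, with probability tending to one, the first block stays in $I(m)$ and ends in $B(m,r)$. So we may start in $B(m,r)$.

*The bounds.* For $k<\mathcal J_b^-(m)$, induction shows that $\mathcal G_k^b$ is a compact, forward invariant subset of $I(m)$. It is therefore saturated. Lemmas 3 and 4 apply with $e_1=\mathcal J^-_b(m)(\alpha-1)$ and $e_2=\mathcal J^+_b(m)(\alpha-1)$.

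*The exponential law.* Drive two trajectories from $B(m,r)$ with the same noise for $n-1$ steps. With probability tending to one they remain in $B(m,2r)$, where $U$ is strongly convex, and end at distance $o(\eta)$. The last step is untruncated with probability tending to one, and translation is continuous in $L^1$. Hence the two laws of $X_n$ are $o(1)$ apart in total variation.

Let $f(k)=\mathbf P_m(\tau_m>kn)$. A given block is quiet with probability tending to one. So Lemma 4(a) and the Markov property give
$$f(k+k')=f(k)f(k')+o(1),\qquad f(1)\to1,$$
uniformly over polynomially bounded $k,k'$. Let $k_\eta$ be the least $k$ with $f(k)\le e^{-1}$. It tends to infinity, it is polynomially bounded, and $f(k_\eta)\to e^{-1}$. It follows that $f(\lfloor tk_\eta\rfloor)\to e^{-t}$ for rational $t>0$, and by monotonicity for all $t>0$. Define $\kappa_\eta$ by $nk_\eta=\eta^{-1-\kappa_\eta(\alpha-1)}$. Its bounds follow from the previous paragraph.

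*The Morse–Smale case.* We use two standard facts. The first is the inclination lemma (Palis and de Melo [1982], Chapter 2): the forward images of a disc transversal to $W^s(s)$, of complementary dimension, contain discs converging in $C^1$ to any given compact disc in $W^u(s)$. The second is that a limit of bounded orbit segments is a finite chain of orbits joined at critical points.

Fix $b'>b$. We construct sets $A_i\subset\overline{\mathcal G_i^{b'}}$ as in Lemma 3(a). Given $A_{i-1}$, the compact set $\mathcal K=A_{i-1}+\bar B(0,b)$ lies in the open set $O=\mathcal G^{b'}_{i-1}+B(0,b')$. Let $\mathcal S$ be the set of critical points whose stable manifolds meet $O$.

For $s\in\mathcal S$, the inclination lemma gives $W^u(s)\subset\overline{\mathcal G^{b'}_i}$. By transversality, it also gives $s'\in\mathcal S$ whenever $W^u(s)$ meets $W^s(s')$. Therefore
$$A_i=\bigcup_{t\ge0}\Phi_t(\mathcal K)\ \cup\ \bigcup_{s\in\mathcal S}W^u(s)$$
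is closed, is saturated, and lies in $\overline{\mathcal G_i^{b'}}$.

For $i<\mathcal J^+_{b'}(m)$, this set contains no other local minimum. Hence $\liminf\kappa_\eta\ge\mathcal J^+_{b'}(m)$. The function $b\mapsto\mathcal J_b^+(m)$ is finite, integer-valued and nonincreasing, so its discontinuities do not accumulate in $(0,\infty)$. At every other $b$, let $b'\downarrow b$. ∎

## B Proofs of Theorem 2 and Corollary 3

### B.1 The Potential

The potential is a quadratic bowl centered at $m$ that carries a long plateau. On the plateau, a zigzag of saddle connections leads to $m'$.

Let $J=\lceil\kappa\rceil-1$, so that $L\le J<N$, and set
$$\mu=\frac{\beta}{(\kappa-J)(\alpha-1)},\qquad b_0=100N,\qquad q=(N-J-\tfrac12)b_0,\qquad R=(K-\tfrac12)b_0.$$
Note that $q$ is an even integer. We take $|b-b_0|<1/(4N+4K)$. In coordinates $z=(u,v)$, put
$$m=(-Jb_0-\tfrac32,\,0),\qquad m'=(u_c,\,R+2),\qquad u_c=q+R+2.$$

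**The plateau.** Choose a smooth function $h$ such that:

- $h'<0$ on $(-\infty,-3)$, and $h(-4)>16$;
- $h=0$ on $[-3,q+1]$, and $h'\le0$ on $[q+1,q+2]$;
- $h(u)=(u-u_c)^2-(2R+3)^2$ for $u\ge q+2$.

Let $w=v^2+h(u)$ and $D=\{w\le16\}$. We call $\{w<9\}$ the plateau and $\{9\le w\le16\}$ the collar. The set $D$ is compact and lies in $\{u>-4\}$, and $\nabla w\ne0$ on the collar. We next define a function $P$ near $D$.

**The zigzag.** Let $g(u)=\operatorname{dist}(u,2\mathbb Z)$ and $s_i=(i,g(i))$ for $0\le i\le q$. Choose a smooth $p$ with $p(u+1)=-p(u)$, with $p>0$ on $(0,1)$, and with $p(u)=u$ for $|u|\le1/4$. Put
$$P_0(u,v)=-v\,p(u)+\int_0^u(gp'-|p|).$$
The integrand is constant near each integer, so $P_0$ is smooth. Its gradient flow is
$$\dot u=(v-g)p'+|p|,\qquad\dot v=p.\tag4$$
Its critical points with $0\le u\le q$ are the $s_i$. Within $|u-i|\le1/4$ the flow is linear, with eigenvalues $\pm1$ and diagonal eigendirections. Since $p=g'|p|$, each open segment $(s_i,s_{i+1})$ is an orbit from $s_i$ to $s_{i+1}$. Set $P=P_0$ for $1/4\le u\le q-1/4$.

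**The left end.** Write $x=u+v$ and $y=v-u$. Let $\theta(u)$ be smooth and nonincreasing, equal to $1$ for $u\le1/8$ and to $0$ for $u\ge1/5$. Choose a smooth $\phi$ that vanishes for $y\le4$, such that $F(y)=\mu y-2\phi'(y)$ vanishes only at $0$ and $5$, with $F'(5)<0$. For $u\le1/4$, set
$$P=\tfrac14\big[(1+(\mu-1)\theta(u))y^2-x^2\big]-\phi(y).$$
Near $D$, this agrees with $P_0=-uv$ for $1/5\le u\le1/4$. The segment $(s_0,s_1)$ lies in $\{y=0\}$ and remains an orbit. For $u\le1/8$ the flow is
$$\dot x=x,\qquad\dot y=-F(y).\tag5$$
The critical points there are $s_0$ and the local maximum $(u,v)=(-\frac52,\frac52)$.

There is no critical point in $D$ with $0<u\le1/4$. To see this, write $\lambda=\mu-1$. The equation $\partial_vP=0$ forces $\lambda\theta\ne0$ and $x=2u(1+\lambda\theta)/(\lambda\theta)$, which has the sign of $\lambda$. Then $(\partial_u+\partial_v)P=-x+\lambda\theta'y^2/4\ne0$.

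**The right end.** Write $\tilde x=u-q+v$ and $\tilde y=v-u+q$. Choose a smooth $\tilde\phi$ that vanishes for $\tilde x\le5$, such that $\tilde F(\tilde x)=-\tilde x+2\tilde\phi'(\tilde x)$ is negative on $(0,2R+4)$ and equals $\tilde x-2R-4$ for $\tilde x\ge6$. For $u\ge q-1/4$, set
$$P=P_0(s_q)+\tfrac14(\tilde y^2-\tilde x^2)+\tilde\phi(\tilde x).$$
Near $D$, this agrees with $P_0$ for $|u-q|\le1/4$. The flow is $\dot{\tilde x}=-\tilde F(\tilde x)$, $\dot{\tilde y}=-\tilde y$. Its critical points are $s_q$ and $m'$, and the segment $(s_q,m')$ is an orbit. On $\bar B(m',R)$ the flow is $\dot z=-(z-m')$. This disc, all the segments above, and all critical points of $P$ in $D$ lie in the plateau.

**Gluing.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,11]$ and to $0$ on $[14,\infty)$. Let $\psi$ be smooth, equal to $1$ on $(-\infty,9]$ and to $0$ on $[16,\infty)$, with $\psi'<0$ in between. We require $\psi'(w)=-e^{-1/(w-9)}$ just to the right of $9$. Put $z_1=m-((L-\frac12)b_0,0)$ and $z_2=m'+(3,0)$. For a large constant $\Lambda$, define
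$$U=\chi(w)P+(1-\chi(w))\frac{|z-m|^2}2+\Lambda\psi(w)+\Lambda\sum_{i=1}^2\psi\big(16|z-z_i|^2\big).$$
The last sum adds two hills of radius one, each containing a local maximum.

We claim that the Hessian has a negative eigenvalue at every critical point in the collar or on a hill. In the collar, a critical point satisfies $\Lambda|\psi'(w)|\le C$, so $w$ is close to $9$ or to $16$. This leaves three cases.

- Near $w=9$, we have $\Lambda|\psi'||\nabla w|=|\nabla P|\ge c$ and $\psi''/\psi'=(w-9)^{-2}$. The second derivative of $U$ along $\nabla w$ is at most $C-c(w-9)^{-2}<0$.
- Near $w=16$, we have $z-m=t\nabla w$ with $t=\Lambda|\psi'|$. The first coordinate forces $h'(u)>0$, so $h'(u)=2(u-u_c)$ and $t>1/2$. The second coordinate then gives $v=0$, and $\partial_v^2U=1-2t<0$.
- On the first hill, $z-m=t(z-z_1)$ with $t=32\Lambda|\psi'|$, and $t>1$ because $|z-m|>1\ge|z-z_1|$. The second derivative orthogonal to $z-z_1$ is $1-t<0$. The second hill is treated in the same way, with $m'$ in place of $m$.

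Let $H_i$ be the open vertical half-line from $s_i$, pointing down for even $i$ and up for odd $i$. On $H_i$ we have $\partial_uw=0$. By (4), (5) and the equations at the right end, $\partial_uP>0$ on $H_i\cap D$. The bowl also increases in $u$ there. Hence
$$\dot u<0\ \text{ on each }H_i,\qquad\dot w>0\ \text{ on }\{w=12\},\tag6$$
where the second inequality holds for large $\Lambda$.

The critical points in the collar and on the hills form a compact set. It avoids the $H_i$, the curve $\{w=12\}$, and the boundaries of the collar and the hills. Add to $U$ a small generic linear function, multiplied by a cutoff that equals one near this set and is supported close to it. By Sard's theorem, all critical points become nondegenerate. No local minimum is created, and (6) is unchanged.

The resulting $U$ satisfies Assumption 2 and is quadratic outside a compact set. Its only local minima are $m$ and $m'$.

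### B.2 The Jump Counts

For $0\le i<q$, let $\Omega_i$ be the closed region to the left of $H_i\cup[s_i,s_{i+1}]\cup H_{i+1}$. By (6) and the invariance of the segment, $\Omega_i$ is forward invariant. In particular it avoids $I(m')$. Moreover,
$$\{u\le i\}\subset\Omega_i\subset\{u\le i+1\}.$$

The discs $\bar B(m,ib)$, $i\le J-1$, are saturated, because the flow is radial near their boundaries. The disc $\bar B(m,(L-1)b)$ lies in $I(m)$, while $\bar B(m,Lb)$ contains a local maximum. Thus $\mathcal J^-_b(m)=L$.

Since $\bar B(m,Jb)\subset\{u<0\}$, we have $\mathcal G^b_J\subset\Omega_0$. Each further jump, together with the subsequent flow, raises the bound on $u$ by at most $b+2$. Therefore, on $\mathcal G^b_{N-1}$,
$$u\le1+(N-1-J)(b+2)\le q-1.$$
On the other hand, $|s_q-m|<Nb$ and $s_q\in\overline{I(m')}$. Thus $\mathcal J_b^+(m)=N$.

The second hill gives $\mathcal J^-_b(m')=1$. The discs $\bar B(m',ib)$, $i\le K-1$, are saturated and do not contain $m$. With $K$ upward jumps one leaves $D$, and by (6) almost every point outside $D$ lies in $I(m)$. Thus $\mathcal J_b^+(m')=K$. Lemmas 3 and 4 now prove part 2 of Theorem 2, and they give
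$$\sup_{z\in B(m',r)}\mathbf P_z(\tau_{m'}\le\bar n)\le\eta^{K(\alpha-1)-o(1)}.\tag7$$

By Lemma 4(b), part 1 follows once we show that, for small $r$ and uniformly over $z\in B(m,r)$,
$$\mathbf P_z(\tau_m\le\bar n)\le\eta^{\kappa(\alpha-1)-o(1)},\qquad\mathbf P_z\big(X_n\in B(m',r)\big)\ge\eta^{\kappa(\alpha-1)+o(1)}.\tag8$$

Put $a=1/16$ and $\mathcal T=\{|x|\le a,\ -a\le y\le5+a\}$. This rectangle lies in the plateau, and (5) holds on it. We regard $x$ and $y$ as linear functions on $\mathbb R^2$.

### B.3 The Upper Bound in (8)

More than $J$ large steps occur with probability at most $\eta^{(J+1)(\alpha-1)-o(1)}$, and $J+1\ge\kappa$. So suppose that there are at most $J$, that $W\le\ell^{-5}$, and that $\tau_m\le\bar n$.

By Lemma 3(a), $X$ stays within $(J-1)b+1/8$ of $m$ before the $J$th large step. This step must therefore occur, say at time $j_0$. We have $u(X_{j_0-1})<-b_0$ and $u(X_{j_0})<-1$, and all later steps are quiet.

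*Step 1: $X$ leaves $\Omega_0$ near $[s_0,s_1]$.* Let $j_1$ be the first time outside $\Omega_0$. Then $X_{j_1}$ is within $CW$ of a point $\zeta\in\partial\Omega_0$. Since $u$ must climb from $-1$ to $0$, we have $(j_1-j_0)\eta>t_0$ for a small constant $t_0>0$. If $\zeta\in H_i$, where $i\in\{0,1\}$, then
$$\operatorname{dist}(\Phi_{-t_0}\zeta,\Omega_0)\ge c|\zeta-s_i|.$$
Away from $s_i$, this follows from (6) and compactness. Near $s_i$ it follows by scaling, since the flow is linear and $\Omega_0$ is a cone there.

The trajectory was in $\Omega_0$ a time $t_0$ earlier, so (2) gives $|\zeta-s_i|\le CW$. In every case, $X_{j_1}$ is within $CW$ of $[s_0,s_1]=\{y=0,\ 0\le x\le2\}$.

*Step 2: tracing the trajectory backward.* Near $s_1$ the flow satisfies $\dot y=y$. By (3), the bound $|y|\le CW$ persists backward in time while $|x-2|\le a$. The backward trajectory cannot leave through $x=2+a$, because those points are outside $\Omega_0$. It therefore follows the connection backward for a bounded time. By (2), there is $j_2\in(j_0,j_1]$ with
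$$|x(X_{j_2})|\le a/2+o(1),\qquad|y(X_{j_2})|\le CW.$$

We claim that $X_j\in\mathcal T$ for $j_0\le j\le j_2$. Backward in time, (3) keeps $|x|\le3a/4$. The reversed flow decreases $y$ above $5$, so the side $y=5+a$ is not reached. The side $y=-a$ is not reached either, since its points with $|x|\le3a/4$ are outside $\Omega_0$.

We have $y(X_{j_0})=x-2u>1$. Apply (3) from the last time before $j_2$ at which $y\ge1$, noting that $F(y)=\mu y$ afterwards. This gives
$$j_2-j_0\ge j_*:=\big\lfloor(\mu^{-1}\log(1/W)-C)/\eta\big\rfloor.$$
The recursion for $x$ is linear on $\mathcal T$, and $|x(X_{j_0+j_*})|\le a$. Hence
$$\Big|x(X_{j_0})+\sum_{i=1}^{j_*}(1+\eta)^{-i}x(\xi_{j_0+i})\Big|\le CW^{1/\mu}.\tag9$$

*Step 3: the probability of such a landing.* Condition on the set of large steps, on all the $\xi_j$, and on the first $J-1$ large values of $Z$. This fixes $X_{j_0-1}$ and the interval in (9). The vector $Z_{j_0}$ has the law of $Z$ given that the step is large.

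Let $V=-\eta\nabla U(X_{j_0-1})+\eta Z_{j_0}$, with polar angle $\vartheta$. Landing in $\mathcal T$ requires a horizontal displacement of at least $b_0-3$. So $|V|\ge b_0-3$ and $|\vartheta|\le\pi/8$. In this region, the conditional density of $V$ is at most $C|V|^{-2-\alpha}$. Moreover,
$$x(\varphi_b(V))=(|V|\wedge b)(\cos\vartheta+\sin\vartheta)$$
has $\vartheta$-derivative at least $c$ there. Thus (9) has conditional probability at most $CW^{1/\mu}$.

Exactly $J$ large steps occur with probability at most $\eta^{J(\alpha-1)-o(1)}$. Since $\beta/\mu=(\kappa-J)(\alpha-1)\le\alpha-1$, Lemma 1(a) gives the first bound in (8). ∎

### B.4 The Lower Bound in (8)

*Step 1: landing.* The point $z_*=(-1.9,1.9)$ has $x=0$, $y=3.8$ and $|z_*-m|<Jb$. Require $J$ large steps within a short time, the first $J-1$ of them close to $(z_*-m)/J$. The last one is then untruncated whenever it lands near $z_*$. By (2) and Assumption 1, the position at the $J$th large step has a sub-probability density of at least $c\eta^{J(\alpha-1)}$ on a fixed small disc around $z_*$. Restart time at this step.

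*Step 2: passing $s_0$.* Let $j_*=\lceil\log(1/\epsilon)/(\mu\eta)\rceil$. By Lemma 1, with probability at least $1/2$ the next $j_*$ steps are quiet, $W\le\ell^{-5}$, and
$$\Big|\sum_{i\le j_*}(1-\mu\eta)^{j_*-i}y(\xi_i)\Big|\le C\epsilon.$$
Fix such noise, which is independent of the landing point. The landing points satisfying
$$(1+\eta)^{j_*}\Big(x(X_0)+\sum_{i\le j_*}(1+\eta)^{-i}x(\xi_i)\Big)\in[a/4,a/2]$$
occupy an area of at least $c\epsilon^{1/\mu}$ in the disc. By (3), their trajectories stay in $\mathcal T\cap\{y<4\}$, where the dynamics is linear. They end with $x\in[a/4,a/2]$ and $|y|\le C\epsilon$, hence within $C\epsilon$ of a fixed compact subset of $(s_0,s_1)$.

*Step 3: passing $s_1,\dots,s_q$.* Write $s_{q+1}=m'$. Suppose that $X$ is within $C_1\epsilon$ of a fixed compact subset of $(s_{i-1},s_i)$. We show that, with probability at least $c$, it comes within $C\epsilon$ of a fixed compact subset of $(s_i,s_{i+1})$ in time $O(\ell)$.

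Use orthonormal coordinates $(\mathsf x,\mathsf y)$ at $s_i$ in which $\dot{\mathsf x}=\mathsf x$ and $\dot{\mathsf y}=-\mathsf y$, with the next segment on the positive $\mathsf x$-axis. By (2) and Lemma 1(b), after a fixed time we have $|\mathsf x_0|\le C_2\epsilon$ and $|\mathsf y_0|\le a/4$ with probability at least $1/2$. From then on, while the steps are quiet and $X$ stays near $s_i$,
$$\mathsf x_j=(1+\eta)^j(\mathsf x_0+S_j),$$
with $S_j$ as in Lemma 1(b).

That lemma provides $C_3$ and $c>0$ such that
$$\mathbf P\big((C_2+1)\epsilon\le S_j\le C_3\epsilon\big)\ge c\qquad\text{for all }j\ge1/\eta.$$
Take $c_0=a/(4C_2+4C_3)$ and $j=\lfloor\eta^{-1}\log(c_0/\epsilon)\rfloor$. On the displayed event, $\mathsf x_j\in[c_0/2,a/4]$, and (3) keeps the trajectory in the linear region up to time $j$. Also $(1-\eta)^j=O(\epsilon)$, so Lemma 1(b) gives $|\mathsf y_j|\le C_4\epsilon$ outside an event of probability $c/2$, for large $C_4$. The stretch is quiet and has $W\le\ell^{-5}$ with probability tending to one. This proves the claim.

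After $q$ such passages, $X$ follows the last segment into $B(m',r)$. The total time is $O(\ell)$, and with probability tending to one $X$ is still there at the end of the block. The overall probability is at least
$$c\,\eta^{J(\alpha-1)}\epsilon^{1/\mu}=\eta^{\kappa(\alpha-1)+o(1)}.$$
This proves (8) and Theorem 2. ∎

### B.5 Proof of Corollary 3

We may take $r$ small. Let $t=\eta^{-\rho}$, and let $\mathsf N$ count the blocks before $t$ that start in $B(m,r)$. By (8), the expected number of these blocks that end in $B(m',r)$ is at least $\eta^{\kappa(\alpha-1)+o(1)}\mathbf E\mathsf N$.

On the event of Lemma 4(a), any two such passages are separated by a rest time at $m'$ from which $I(m)$ is entered within $\bar n$ steps. The complementary event contributes $O(1)$ to the expectation. By (7),
$$\eta^{\kappa(\alpha-1)+o(1)}\,\mathbf E\mathsf N\le O(1)+(t/n)\,\eta^{K(\alpha-1)-o(1)}.$$
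Since $K>\kappa$ and $\rho>1+\kappa(\alpha-1)$, we get $\mathbf E\mathsf N=o(t/n)$.

The expected fraction of blocks that are not quiet also tends to zero. By Lemma 4(a), a quiet block that follows a quiet block, and does not start in $B(m,r)$, is spent in $B(m',2r)$. As $r$ is arbitrary, the corollary follows. ∎

## C Proof of Theorem 4

Let $Q=\mathsf A^\top\mathsf A$. The flow is $\dot x=xf_1$, $\dot y=-yf_2$, where
$$f_1=\nu-Q_{11}x^2-Q_{12}y^2,\qquad f_2=\mu+Q_{12}x^2+Q_{22}y^2.$$
The equation $Q(x_*^2,y_*^2)^\top=(\nu,-\mu)^\top$ gives $Q_{12}<0$. Positive definiteness gives $\nu x_*^2>\mu y_*^2$, so $\nu>\mu$. Conversely, whenever $1<y_*^2/x_*^2<\nu/\mu$, a sufficiently negative $Q_{12}$ determines a positive definite solution $Q$. So every ratio $\nu/\mu>1$ occurs.

The critical points are the minima $(\pm x_*,\pm y_*)$, the origin, and the points $(\pm x_1,0)$ with $x_1^2=\nu/Q_{11}$. At the last two, $f_2=-y_*^2\det Q/Q_{11}<0$. Assumption 2 holds.

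The $x$-axis is invariant and $b<y_*$, so one jump cannot reach $\{y<0\}$. Two jumps suffice: jump to the $y$-axis, flow toward the origin, and jump across.

We apply Lemma 4(b) with $M=\{(\pm x_*,y_*)\}$ and $2r<\min(b-x_*,\,y_*-b,\,x_*)$. Since $(\alpha-1)/\beta=\max(\alpha,2\alpha-2)$, we need to verify its hypotheses with
$$e_1=e_2=\alpha-1+\min(\beta\nu/\mu,\ \alpha-1).$$

Fix a small $\delta>0$, and then a small $a>0$ with the following properties. On the strip $|x|\le a$, we have $f_1\ge\nu-\delta$ and $f_2\ge\mu-\delta$. On the square $[-a,a]^2$, we have $f_2\le\mu+\delta$, and $-\nabla^2U$ is within $\delta$ of $\operatorname{diag}(\nu,-\mu)$.

**Upper bound.** It suffices to treat the case of exactly one large step, at time $j_0$, with $W\le\ell^{-5}$ and $\tau\le\bar n$. The landing point has $y>2a$, and $|y(X_\tau)|\le CW$.

Trace the trajectory backward from $\tau$. Near $(\pm x_1,0)$, the bound $|y|\le CW$ persists by (3). Beyond these points, the reversed flow on the axis leaves every ball in bounded time, which the trajectory cannot do. So by (2), there is $j_2>j_0$ at which $|x|\le a/2+o(1)$ and $|y|\le CW$.

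By (3), the trajectory stays in the strip during $[j_0,j_2]$, and this stretch lasts at least
$$T=(\mu+\delta)^{-1}\log(1/W)-C$$
units of time. At time $t\le T$ after landing, (3) also gives
$$|x|\le ae^{-c(T-t)}+W,\qquad|y|\le Ce^{-ct}+W.\tag{10}$$

Fix $j_0$ and the $\xi_j$, and compare two landing points that both lead to $\tau\le\bar n$. Their difference evolves by $\Delta\mapsto(I+\eta\mathsf M)\Delta$, where $\mathsf M$ is the average of $-\nabla^2U$ over the segment joining the two positions. The off-diagonal entry of $\nabla^2U$ is $2Q_{12}xy$. By (10),
$$\sum\eta|\mathsf M_{12}|\le C(Te^{-cT}+W+TW^2)=o(1),$$
where the sum runs up to time $T$. The diagonal entries are bounded, and after a bounded time they are within $\delta$ of $\nu$ and $-\mu$.

Suppose that $|\Delta y|\le C|\Delta x|$ initially. These estimates show, by induction on the steps, that the ratio $|\Delta y|/|\Delta x|$ stays bounded. They also show that $|\Delta x|$ grows by a factor of at least $ce^{(\nu-\delta)T}$. Both trajectories stay in the strip, so initially
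$$|\Delta x|\le CW^{\sigma},\qquad\sigma=\frac{\nu-\delta}{\mu+\delta}.$$

By (10), these landing points have $x=o(1)$. Near the $y$-axis, the conditional landing law is at most a constant times the sum of two measures: area, and arc length on the circle of radius $b$ around $X_{j_0-1}$. This circle crosses the axis transversally, because $b>x_*+2r$. Apply the last estimate on each horizontal line and on each of the two arcs. The conditional probability of $\tau\le\bar n$ is then at most $CW^\sigma$. Lemma 1(a), followed by $\delta\downarrow0$, gives the required $e_1$.

**Lower bound.** Lemma 3(b) gives probability at least $c\eta^{2(\alpha-1)}$. For the other term, one large step produces a landing density of at least $c\eta^{\alpha-1}$ on a small square around $(0,y_*)$. Restart time there, and put $T=(\mu-\delta)^{-1}\log(1/\epsilon)$ and $j_*=\lceil T/\eta\rceil$. By Lemma 1, with probability at least $c$ the next $j_*$ steps are quiet, $W\le\ell^{-5}$, and
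$$\sum_{i\le j_*}(1-\eta(\mu-\delta))^{j_*-i}\,y(\xi_i)<-2y_*\epsilon.\tag{11}$$

Fix such noise and a landing height $y_0$. Modify the recursion by evaluating $f_1$ and $f_2$ with $x$ projected onto $[-a,a]$. By (3), the initial values $x_0=\pm2W$ lead to final values $x_{j_*}$ of opposite signs. So some $x_0$ between them gives $x_{j_*}=0$. By (3) again, $|x_j|\le W$ throughout, and this is a trajectory of the original recursion.

After a bounded time this trajectory lies in $[-a/2,a/2]^2$. The Hessian has norm at most $\nu+\delta$ on $[-a,a]^2$, since $\nu>\mu$. Hence all landing points $(x,y_0)$ with $|x-x_0|\le ce^{-(\nu+\delta)T}$ also stay in the strip up to step $j_*$.

If such a trajectory kept $y\ge0$, then $f_2\ge\mu-\delta$ and (11) would give $y_{j_*}<0$, a contradiction. Integrating over $y_0$, we obtain
$$\mathbf P_z(\tau\le n)\ge c\,\eta^{\alpha-1}\epsilon^{(\nu+\delta)/(\mu-\delta)}.$$
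Letting $\delta\downarrow0$ gives the required $e_2$, and Lemma 4(b) completes the proof. ∎

## References

Y. Bakhtin. Noisy heteroclinic networks. *Probability Theory and Related Fields*, 150:1–42, 2011.

Y. Bakhtin, H.-B. Chen, and Z. Pajor-Gyulai. Rare transitions in noisy heteroclinic networks. arXiv:2205.00326, 2022.

M. Cassandro, A. Galves, E. Olivieri, and M. E. Vares. Metastable behavior of stochastic dynamics: a pathwise approach. *Journal of Statistical Physics*, 35:603–634, 1984.

P. Imkeller and I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Processes and their Applications*, 116(4):611–642, 2006.

P. Imkeller, I. Pavlyukevich, and M. Stauch. First exit times of non-linear dynamical systems in $\mathbb R^d$ perturbed by multifractal Lévy noise. *Journal of Statistical Physics*, 141(1):94–119, 2010.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

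J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In *NeurIPS*, 2023.

X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. In *ICLR*, 2022.

X. Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. Short version, NeurIPS, 2023a.

X. Wang and C.-H. Rhee. Large deviations and metastability analysis for heavy-tailed dynamical systems. arXiv:2307.03479, 2023b.

X. Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.

X. Wang and C.-H. Rhee. First-exit time analysis for truncated heavy-tailed dynamical systems. arXiv:2602.07968, 2026.
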